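\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[pdfborder={0 0 0}]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\numberwithin{equation}{section}

\begin{document}

\title{Mean Field Contest with a Leaderboard}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the contest of Nutz and Zhang, players stop independent Brownian motions absorbed at zero and are paid by rank. Under private information, the $n$-player equilibria converge to the unique mean field equilibrium. We ask whether this remains true when each score is published as soon as the player stops. For nonpositive drift, we show that the mean field equilibrium is the only limit of approximate Nash equilibria if and only if the reward is a cut-off, paying one common prize to a top fraction of the players. The criterion does not depend on what else the players observe. For zero drift and convex rewards we prove a folk theorem: every feasible image of the mean field equilibrium under an increasing convex map fixing the origin is a limit. This includes total ruin. In fact, for every $n$ and $\eps>0$, these games have an $\eps$-Nash equilibrium in which no score exceeds~$\eps$. The additional equilibria rest on the threat to overtake a player who stops early, and they are not claimed to be subgame perfect.
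\end{abstract}

\section{Introduction}

We study a contest in which each of $n$ players runs a Brownian motion with absorption at zero, chooses when to stop it, and is paid according to the rank of the resulting score. The model is due to Seel and Strack~\cite{SeelStrack} for a single prize. Nutz and Zhang treated general prizes in~\cite{NZdesign} and the mean field limit in~\cite{NZ}. In these works a player learns nothing about her opponents while the game is running. We make one change: whenever a player stops, her score appears on a public leaderboard. For nonpositive drift, we determine exactly which rewards still force the approximate Nash equilibria of large games toward the mean field equilibrium. We then show how far the outcome can move away from it.

A leaderboard is irrelevant to the mean field game, where the flow of scores is known in advance and no individual affects it. With finitely many players, a published score is a target. Our question is thus an instance of the convergence problem for closed-loop equilibria, and its answer runs opposite to the findings of~\cite{NZ}. There, the mean field approximation is well behaved for continuous rewards and its failures are caused by jumps. With a leaderboard, every continuous reward admits spurious limits, and only the rewards consisting of a single jump do not.

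For finite-horizon games in which players control the drift of a nondegenerate diffusion, closed-loop equilibria converge under monotonicity and regularity assumptions~\cite{CDLL}. More generally, limits of approximate equilibria of such games are weak mean field equilibria~\cite{Lacker}. It is well understood that trigger strategies can destroy this type of result when individual deviations are detectable. The issue goes back to the literature on large repeated games~\cite{Green,Sabourian}, and the closest predecessors of our negative results are the mean field counterexamples in~\cite{DGG}, based on the prisoner's dilemma, and in~\cite{CR}, for ergodic differential games. We borrow the idea of a trigger from this literature. In our game, however, each player acts only once, the total payoff is constant, and those who have stopped can no longer punish. Whether threats have any force depends on the reward, which is why we obtain a classification. For mean field games of stopping, \cite{PT} constructs approximate equilibria from mean field equilibria, and~\cite{NST} exhibits mean field equilibria that are not limits of exact equilibria. Our concern is with limits that are not mean field equilibria.

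\paragraph{Convergence to the Mean Field.}
Theorem~\ref{th:main} states that for nonpositive drift, the mean field equilibrium is always a limit of approximate Nash equilibria. For a cut-off reward, every sequence of approximate equilibria converges to it, symmetric or not. For any other reward there are infinitely many limits. The same dichotomy holds whether players see only an anonymous leaderboard, the full paths of all opponents, or anything in between.

The role of cut-offs comes from Markov's inequality. Measure scores in natural scale with initial value one, and let $R(r)$ be the reward at relative rank $r\in[0,1]$, normalized by $R(1)=0$ and $\int R=1$. A player who posts a score $x>1$ at an early time can be overtaken by a fraction of about $1/x$ of the population, which leaves her with $R(1/x)$. In the mean field game, her position is worth $x\wedge R(0)$. Now $rR(r)\le1$, and $\sup_r rR(r)=1$ exactly when $R$ is a cut-off. For all other rewards, the resulting slack lets the population forbid stopping in a small region of space-time. We combine this with Ky Fan's inequality to construct equilibria without any smoothness of~$R$. For cut-offs, we use a single deviation that works against all profiles: it secures almost the average payoff, and it earns strictly more if too many low scores are posted in bounded time.

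\paragraph{Folk Theorem and Ruin.}
For zero drift and convex rewards, the failure is global. Theorem~\ref{th:folk} shows that every feasible image of the mean field equilibrium under an increasing convex map fixing the origin is a limit. With linear rewards, for example, the mean field equilibrium is uniform on $[0,2]$, whereas the limits include all laws on $\R_+$ with concave distribution function and mean at most one. The point mass at zero is among them. This ruin outcome does not need a large population: by Theorem~\ref{th:ruin}, it arises up to an arbitrarily small error for each fixed~$n$ and each convex prize vector, including the single prize of~\cite{SeelStrack}. Smooth convex rewards satisfy the Lasry--Lions monotonicity condition on absolutely continuous laws \cite[Remark~3.4]{BZ}, so that condition offers no protection here. The proof shows that if all players stop at a Root barrier~\cite{Root}, the threat of being overtaken removes any gain from stopping outside the barrier. Transparency can therefore increase gambling. This contrasts with the two-firm technology race of~\cite{FK}, where observable stopping restrains subgame perfect play.

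\paragraph{Optimal Reward Design.}
Cut-offs were singled out in~\cite{NZ} for a different reason: they maximize the mean field performance at a target rank. Corollary~\ref{co:design} shows that, for nonpositive drift, a cut-off placed slightly beyond the target rank asymptotically secures nearly the first-best performance in all approximate equilibria with a leaderboard.

\medskip
As in~\cite{CR,Lacker}, our solution concept is approximate Nash equilibrium. The positive results apply a fortiori to its refinements. The threats used in the negative results need not be credible, and we leave open whether subgame perfection restores convergence. We also do not describe the full set of limits when $R$ is not a cut-off.

\section{Contest with a Leaderboard}\label{se:model}

Fix $x_0,\sigma>0$ and a drift $\mu\le0$; this is the range in which the mean field equilibrium of~\cite{NZ} exists for every reward. Let $(W^1,\dots,W^n)$ be a standard Brownian motion for a filtration $(\cG_t)$ satisfying the usual conditions, and let $U^1,\dots,U^n$ be independent, $\cG_0$-measurable and uniform on $[0,1]$. Player~$i$ runs the process $X^i_t=x_0+\mu t+\sigma W^i_t$, absorbed when it hits zero at time $\zeta_i<\infty$. As only ranks matter, we measure scores in natural scale:
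\[
 M^i=h(X^i),\qquad h(x)=\frac{e^{-2\mu x/\sigma^2}-1}{e^{-2\mu x_0/\sigma^2}-1}\ \text{ if }\mu<0,\qquad h(x)=\frac{x}{x_0}\ \text{ if }\mu=0.
\]
Thus $M^i$ is a nonnegative continuous local martingale with $M^i_0=1$. It is defined for all times, regardless of when the player stops, and we write $S_i=\max_{t\geq0}M^i_t$. We drop the index for a generic player. For a finite stopping time $\theta$ and a $\cG_\theta$-measurable level $z>0$,
\begin{equation}\label{eq:max}
 P\Big(\max_{t\ge\theta}M_t\ge z\,\Big|\,\cG_\theta\Big)=1\wedge \frac{M_\theta}{z}.
\end{equation}
The law of $M_\theta$ belongs to the set $\cF$ of \emph{feasible} distributions, those on $\R_+$ with mean at most one. This set is weakly compact. We identify a distribution with its cdf.

A \emph{reward function} is a right-continuous, decreasing\footnote{Monotonicity is meant weakly unless we say otherwise.} function $R:[0,1]\to\R_+$ with $R(1-)=R(1)=0$ and $\int_0^1R=1$. Up to an affine normalization, this is the class considered in~\cite{NZ}. It is a \emph{cut-off} if $R=\alpha^{-1}1_{[0,\alpha)}$ for some $\alpha\in(0,1)$. Set
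\[
 g(y)=R(1-y),\qquad \bar x=R(0)>1.
\]
The function $g$ is increasing and left-continuous, hence lower semicontinuous. By \cite[Theorem~2.2]{NZ}, the mean field game has a unique equilibrium distribution. In natural scale it is
\[
 F^*=\text{Law}(g(U)),\qquad U\text{ uniform on }[0,1].
\]
In particular, $F^*$ has mean one and is concentrated on $[0,\bar x]$.

In the $n$-player game, the $k$-th highest score receives $R_k=R(k/n)$, with ties broken uniformly at random. The average prize $\bar R_n=\frac1n\sum_kR_k$ satisfies $\bar R_n\le1$ and $\bar R_n\to1$. If a player has $N$ opponents strictly above her and $N'$ strictly below her, then
\begin{equation}\label{eq:bounds}
 g(N'/n)\ \le\ \text{her reward}\ \le\ R_{1+N}\ \le\ R\big(N/(n-1)\big).
\end{equation}

To allow for immediate reactions, we divide the play into rounds. A \emph{board} $\beta$ lists the names, stopping times and scores of the players who have stopped, round by round. The other players are \emph{active}. Let $t(\beta)$ be the latest time on the board, or zero if it is empty. A \emph{strategy} for player~$i$ assigns to each board on which she is active a stopping time $\tau_i(\beta)\ge t(\beta)$, such that $\{(\beta,\omega):\tau_i(\beta)(\omega)\le t\}$ is Borel$\,\otimes\,\cG_t$-measurable for all~$t$. A round starting with board $\beta$ ends at the minimum of $\tau_i(\beta)\wedge\zeta_i$ over the active players. All players attaining the minimum \emph{post} their current level as their score, and the next round begins. Several rounds may end at the same instant. After at most $n$ rounds, each player has posted a score $Y_i$ at a $(\cG_t)$-stopping time. We denote the empirical distribution by
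\[
 F_n=\frac1n\sum_{i=1}^n\delta_{Y_i}.
\]

A strategy is \emph{simple} if each $\tau_i(\beta)$ is a stopping time for the filtration generated by $(M^i,U^i)$ and does not depend on the names in~$\beta$. An \emph{information structure} specifies, for each $n$ and $i$, a set of admissible strategies containing the simple ones. The smallest choice describes an anonymous leaderboard. Larger ones let players see the paths of their opponents or receive further signals. A profile of admissible strategies is an \emph{$\eps$-equilibrium} if no player can raise her expected reward by more than $\eps$ by switching to another admissible strategy. A \emph{sequence of approximate equilibria} consists of $\eps_n$-equilibria of the $n$-player games, where $\eps_n\to0$. It \emph{converges} to $F$ if $F_n\to F$ weakly in probability, and then we call $F$ an \emph{equilibrium limit}.

\begin{theorem}\label{th:main}
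Let $\mu\le0$, let $R$ be a reward function, and fix any information structure. Then $F^*$ is an equilibrium limit. Moreover:
\begin{enumerate}
\item[(a)] If $R$ is a cut-off, every sequence of approximate equilibria converges to $F^*$.
\item[(b)] If $R$ is not a cut-off, there are infinitely many equilibrium limits, already among symmetric profiles of simple strategies.
\end{enumerate}
In particular, $F^*$ is the only equilibrium limit if and only if $R$ is a cut-off.
\end{theorem}

The convergence result \cite[Theorem~5.1]{NZ} concerns the exact symmetric equilibrium of the game without a leaderboard. The next statement confirms that (b) is due to the leaderboard, and not to our admitting approximate or asymmetric equilibria.

\begin{proposition}\label{pr:private}
Let $\mu\le0$, and suppose instead that player~$i$ can only choose a single stopping time for the filtration of $(M^i,U^i)$. Then, for every reward function, every sequence of approximate equilibria converges to $F^*$.
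\end{proposition}

\begin{remark}
If $R$ has a jump, letting all players stop according to $F^*$ does not give a sequence of approximate equilibria \cite[Theorem~5.4]{NZ}. The proof of the first assertion of Theorem~\ref{th:main} shows that a vanishing perturbation of $F^*$ repairs this, even against a deviating player with full information.
\end{remark}

\section{Proof of Theorem~\ref{th:main}}

We begin with a criterion that identifies $F^*$ and yields Proposition~\ref{pr:private}. The two halves of the dichotomy follow.

\subsection{Identifying the Mean Field Equilibrium}

The next lemma is a version of the affine majorant argument familiar from~\cite{FH,NZ}. Its hypothesis only involves the exit times of intervals.

\begin{lemma}\label{le:rigid}
Let $F\in\cF$ and suppose that for all $0\le a<1<b$,
\begin{equation}\label{eq:twopoint}
 \frac{b-1}{b-a}\,g(F(a-))+\frac{1-a}{b-a}\,g(F(b-))\le1.
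\end{equation}
Then $F=F^*$.
\end{lemma}

\begin{proof}
Write $\varphi(x)=g(F(x-))$, so that $\varphi(0)=0$. Condition~\eqref{eq:twopoint} reads
\[
 \frac{\varphi(b)-1}{b-1}\le\frac{1-\varphi(a)}{1-a}.
\]
Let $c$ be the supremum of the left-hand side over $b>1$. Letting $b\to\infty$ and taking $a=0$ shows $0\le c\le1$, and we have $\varphi(x)\le1+c(x-1)$ for all $x\ne1$. Let $Q$ be the quantile function of $F$ and $y\in(0,1)$. As $F(x-)\ge y$ for $x>Q(y)$, it follows that
\[
 g(y)\le1-c+cQ(y).
\]
The left side integrates to one and the right side to at most one, so equality holds a.e. Since $g(0+)=0$ and $Q\ge0$, this forces $c=1$. Hence $Q=g$ a.e.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:private}]
The scores are independent, so $\operatorname{Var}F_n(x)\le1/n$. It thus suffices to show that any subsequential limit $F$ of the mean distributions $E[F_n]\in\cF$ equals~$F^*$. Along such a subsequence, $F_n\to F$ in probability. For each $n$, select a player whose payoff is at most $\bar R_n\le1$, and let her deviate to the exit time of $(a,b)$. The other scores are unchanged and independent of her path. By~\eqref{eq:bounds} and the lower semicontinuity of $g$, her expected reward at $x\in\{a,b\}$ has limit inferior at least $g(F(x-))$. The equilibrium property now gives~\eqref{eq:twopoint}, and Lemma~\ref{le:rigid} applies.
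\end{proof}

\subsection{Cut-off Rewards}

Under the cut-off at $\alpha$, a player who reaches a level slightly above $1/\alpha$ is almost certain to win, because too few paths ever get there. Aiming at this level secures nearly the average payoff. If the board fills with low scores, she can lower her aim and do better. We show that if this happened in bounded time, a positive fraction of the players would be in a position to profit.

\begin{proof}[Proof of Theorem~\ref{th:main}\,(a)]
Let $R=\alpha^{-1}1_{[0,\alpha)}$ and $b=1/\alpha$. There are $K=K_n$ equal prizes, where $K/n\to\alpha$. Consider $\eps_n$-equilibria with $\eps_n\to0$. The winning probabilities sum to~$K$, and no player can raise hers by more than $\eps_n$.

\emph{Step 1: An event that does not depend on the strategies.}
Fix $T>0$. With positive probability, $M$ stays in $(0,b)$ until $T$ and reaches $b$ later. Hence $P(\max_{[0,T]}M\ge b)<\alpha$ by~\eqref{eq:max}. For any $\ell\in(1,b)$ close enough to $b$, it follows that
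\[
 c:=\tfrac14\Big(\alpha-P\big(\max\nolimits_{[0,T]}M\ge\ell\big)\Big)>0.
\]
As $\zeta$ has no atoms, there is a partition $0=t_0<\dots<t_m=T$ with $P(t_{k-1}\le\zeta\le t_k)<c$ for all $k$. We can then choose $\eta>0$ such that
\[
 P\big(\zeta\ge t_{k-1},\ \min\nolimits_{[t_{k-1},t_k]}M<\eta\big)<c,\qquad k=1,\dots,m,
\]
since these events decrease to $\{t_{k-1}\le\zeta\le t_k\}$ as $\eta\downarrow0$. Finally, fix $L>b$. Let $\Omega_n$ be the event that
\begin{enumerate}
\item[(i)] at most $K-3cn$ of the paths $M^i$ reach $\ell$ by time $T$,
\item[(ii)] for every $t\le T$, at most $cn$ players have $\zeta_i\ge t$ and $M^i_t<\eta$,
\item[(iii)] at most $K$ players have $S_i\ge L$.
\end{enumerate}
The law of large numbers gives $P(\Omega_n)\to1$.

\emph{Step 2: The critical round.}
In the equilibrium play, call a round \emph{critical} if it is the first after which the board shows more than $n-K$ scores strictly below $\ell$. Let $\rho$ be the stopping time at which it ends, with $\rho=\infty$ if there is no such round. On $\{\rho\le T\}$, let $I$ be the set of players who are active at the start of the critical round and whose path stays strictly below $\ell$ on $[0,\rho]$. Put $I=\emptyset$ otherwise. Note that $\{i\in I\}\in\cG_\rho$.

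At the start of the critical round, at least $K$ players have not posted a score below $\ell$. If $\rho\le T$, any of them whose path does not reach $\ell$ by time $T$ belongs to $I$. Moreover, $\zeta_i\ge\rho$ for $i\in I$. By (i) and (ii),
\begin{equation}\label{eq:wealth}
 \sum_{i\in I}M^i_\rho\ge2c\eta n\qquad\text{on }\Omega_n\cap\{\rho\le T\}.
\end{equation}

\emph{Step 3: A deviation.}
Let player~$i$ switch to the following simple strategy. As long as the board shows fewer than $n-K$ scores below $\ell$, she stops when $M^i\ge L$. Afterwards, she stops when $M^i\ge\ell$. Stopping under the second rule wins a prize for certain, and by (iii), stopping under the first rule wins on $\Omega_n$. Thus she wins on $\{S_i\ge L\}\cap\Omega_n$, however the others react.

She also wins on $\{i\in I,\ \ell\le S_i<L\}$, where $I$ and $\rho$ still refer to the equilibrium play. Indeed, on this event her path stays in $(0,\ell)$ on $[0,\rho]$, so the new strategy does not stop her during that period. The rounds before the critical one are then the same in both plays, and the opponents who post in the critical round still do so. At most her own entry is missing, so the board shows at least $n-K$ scores below $\ell$ by time $\rho$. She reaches $\ell$ later and wins.

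By~\eqref{eq:max}, her winning probability is therefore at least
\[
 \frac1L-P(\Omega_n^c)+\Big(\frac1\ell-\frac1L\Big)E\big[M^i_\rho1_{\{i\in I\}}\big].
\]
Averaging over $i$ and using~\eqref{eq:wealth}, we obtain
\[
 \frac Kn+\eps_n\ge\frac1L-P(\Omega_n^c)+2c\eta\Big(\frac1\ell-\frac1L\Big)P\big(\Omega_n\cap\{\rho\le T\}\big).
\]
Let $n\to\infty$ and then $L\downarrow b$. As $\rho$, $c$ and $\eta$ do not depend on $L$, this shows $P(\rho\le T)\to0$.

\emph{Step 4: Conclusion.}
On $\{\rho>T\}$, at most $n-K$ scores below $\ell$ are posted by time $T$, and anyone posting later has $\zeta_i>T$. With probability tending to one, we thus have
\[
 F_n([\ell,\infty))\ge\frac Kn-\frac1n\#\{i:\zeta_i>T\}.
\]
Here $T$ is arbitrarily large and $\ell$ is arbitrarily close to $b$. Let $Q_n$ be the quantile function of $F_n$ and recall that $g=b1_{(1-\alpha,1]}$. We conclude that $(g(y)-Q_n(y))^+\to0$ in probability for each $y\in(0,1)$. Since $E\int_0^1 Q_n\le1=\int_0^1 g$, bounded convergence yields
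\[
 E\int_0^1|Q_n-g|\,dy\le2E\int_0^1(g-Q_n)^+\,dy\to0.
\]
In particular, $F_n\to F^*$ in probability.
\end{proof}

\subsection{Other Rewards}\label{se:other}

All equilibria constructed in this paper have the same form. Let $A\subset\R_+^2$ be a closed set containing $\R_+\times\{0\}$. A stopping time $\theta\le\zeta$ is \emph{permitted} if $(\theta,M_\theta)\in A$ a.s., and an entry on the board whose time and score lie outside $A$ is a \emph{violation}. Let $\tau$ be a permitted stopping time for the filtration of $(M,U)$, and let $\lambda>1$. The \emph{trigger profile} $(A,\tau,\lambda)$ consists of the following simple strategies.
\begin{itemize}
\item As long as there is no violation, player~$j$ stops at his own copy $\tau_j$ of $\tau$.
\item When the first violation appears, say with score $x$, the active players strictly above $x$ stop at once. The others stop when they reach $\lambda x$ or are absorbed.\footnote{If the first violations appear in the same round, use the lowest of their scores. This does not occur after a unilateral deviation.}
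\end{itemize}
We write $Z_j=M^j_{\tau_j}$. Without deviations, the scores are the i.i.d.\ variables $Z_j$ and each player expects $\bar R_n$. If player~$i$ deviates and posts at time $\theta$, the opponents with $\tau_j\le\theta$ have the scores $Z_j$. If her entry is not a violation, all opponents do.

We also use the following diagonal argument. Suppose that $F^k\to F$ and $e_k\to0$, and that for each $k$ there is a sequence of profiles converging to $F^k$ which are $e_k$-equilibria for all large $n$. Letting $k=k(n)$ grow slowly enough shows that $F$ is an equilibrium limit.

Fix $H>\bar x$. For $s\in[0,1/4]$, consider the closed set
\[
 A_s=\R_+^2\setminus\big\{(t,x):\ t<s,\ \tfrac12+t<x<H\big\}.
\]
The slope of the lower boundary will allow a player to break ties in her favor without leaving $A_s$. Let $\cC_s\subset\cF$ be the set of laws of $M_\theta$, where $\theta$ is permitted for $A_s$. We need two classical results.
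\begin{itemize}
\item The joint laws of $(\theta,M_\theta)$, for stopping times $\theta\le\zeta$ of filtrations in which $W$ is a Brownian motion, form a convex and weakly compact set. Each of them is attained in the filtration of $(M,U)$; see~\cite{BC,Meyer}. As $A_s$ is closed and $\zeta$ is permitted, $\cC_s$ is nonempty, convex and compact.
\item Let $\cC$ be a nonempty compact convex subset of a Hausdorff topological vector space, and let $\phi:\cC^2\to\R$ be lower semicontinuous in the first variable and concave in the second. Then there is $F\in\cC$ with $\sup_{F'}\phi(F,F')\le\sup_{F'}\phi(F',F')$. This is Ky Fan's inequality~\cite{Fan}.
\end{itemize}
To absorb sampling errors, we shift the reward by $\delta\in(0,1)$ and set $g_\delta(y)=g((y+\delta)\wedge1)$. This function is increasing and left-continuous, with $g_\delta\ge g$ and $\int_0^1g_\delta\le1+\delta\bar x$.

\begin{lemma}\label{le:fan}
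For $s\in[0,1/4]$ and $\delta\in(0,1)$, there is $F_{s,\delta}\in\cC_s$ such that
\begin{equation}\label{eq:fan}
 E\big[g_\delta(F_{s,\delta}(M_\theta))\big]\le1+\delta\bar x\qquad\text{for all $\theta$ permitted for $A_s$.}
\end{equation}
For any choice of these distributions, $F_{s,\delta}\to F^*$ as $(s,\delta)\to(0,0)$.
\end{lemma}

\begin{proof}
On $\cC_s^2$, define $\phi(F,F')=\int g_\delta(F(x-))\,F'(dx)$. This function is affine in $F'$, and it is lower semicontinuous in $F$ by the portmanteau theorem and Fatou's lemma. If $Q$ is the quantile function of $F$, then $F(Q(y)-)\le y$ and hence $\phi(F,F)\le\int_0^1g_\delta$. Ky Fan's inequality provides $F=F_{s,\delta}\in\cC_s$ with
\begin{equation}\label{eq:fanleft}
 E\big[g_\delta(F(M_\theta-))\big]\le1+\delta\bar x\qquad\text{for all permitted }\theta.
\end{equation}

We remove the left limit by overbidding, as is customary in discontinuous games~\cite{Reny}. Let $\theta$ be permitted and assume first that $M_\theta>0$ a.s. We claim that there is a.s.\ a time $t>\theta$ with $(t,M_t)\in A_s$ and $M_t>M_\theta$. If $\theta\ge s$ or $M_\theta\ge H$ or $M_\theta<\frac12+\theta$, this holds because $M$ exceeds $M_\theta$ at times arbitrarily close to $\theta$. In the remaining case $M_\theta=\frac12+\theta$, the law of the iterated logarithm shows that $M$ meets the strictly increasing line $\frac12+t$ again after $\theta$. This proves the claim. For $\eta>0$, let
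\[
 \theta_\eta=\zeta\wedge\inf\{t\ge\theta:\ (t,M_t)\in A_s,\ M_t\ge M_\theta+\eta\}.
\]
This time is permitted, and $P(M_{\theta_\eta}>M_\theta)\to1$ as $\eta\downarrow0$ by the claim. On that event, $F(M_\theta)\le F(M_{\theta_\eta}-)$. Applying~\eqref{eq:fanleft} to $\theta_\eta$ thus gives~\eqref{eq:fan} for $\theta$.

For a general permitted $\theta$, let $T_\eta$ be the hitting time of $\eta\in(0,1/2)$. Then $\theta\wedge T_\eta$ is permitted and has a positive score. Almost surely, $M_{\theta\wedge T_\eta}\ge M_\theta$ for all small $\eta$, so~\eqref{eq:fan} follows from Fatou's lemma.

For the last assertion, let $F\in\cF$ be a cluster point as $(s,\delta)\to(0,0)$, and let $T$ be the exit time of $(a,b)$, where $0\le a<1<b$. The stopping time that equals $T$ on $\{T\ge s\}$ and $\zeta$ otherwise is permitted. Hence
\[
 E\big[g(F_{s,\delta}(M_T))\big]\le1+\delta\bar x+\bar xP(T<s).
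\]
Passing to the limit with lower semicontinuity gives~\eqref{eq:twopoint}, and $F=F^*$ by Lemma~\ref{le:rigid}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}---$F^*$ is an equilibrium limit]
Consider a trigger profile $(A_s,\tau,\lambda)$ where $M_\tau$ has law $F_{s,\delta}$, and set $\xi=g_\delta\circ F_{s,\delta}$. Let player~$i$ use any strategy, posting at time~$\theta$. Let $\hat F$ be the empirical cdf of $(Z_j)_{j\ne i}$. By the Glivenko--Cantelli theorem, the event $\{\sup|\hat F-F_{s,\delta}|\le\delta\}$ has probability tending to one, and it does not depend on her strategy. On this event, \eqref{eq:bounds} shows that
\begin{equation}\label{eq:permitted}
 \text{her reward}\le g(\hat F(M^i_\theta))\le\xi(M^i_\theta)\qquad\text{if }(\theta,M^i_\theta)\in A_s.
\end{equation}
For $s=0$ there are no violations. By~\eqref{eq:fan}, her payoff is then at most $1+\delta\bar x+o(1)$, uniformly over her strategies. The profile is thus a $2\delta\bar x$-equilibrium for large $n$. Since $F_{0,\delta}\to F^*$, the diagonal argument applies.
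\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}\,(b)]
\emph{Step 1: Choice of constants.}
We first check that
\[
 \kappa:=\sup_{r\in[0,1]}rR(r)<1.
\]
Clearly $rR(r)\le\int_0^rR\le1$. Suppose that $r_kR(r_k)\to1$ and $r_k\to\alpha$. Then $\alpha>0$ as $R$ is bounded, and $R\ge1/\alpha$ on $[0,\alpha)$ by monotonicity. Together with $\int R=1$, right-continuity and $R(1-)=R(1)=0$, this forces $\alpha<1$ and $R=\alpha^{-1}1_{[0,\alpha)}$, which was excluded.

Fix $\gamma\in(\kappa,1)$ and $H\in(\bar x,\bar x/\gamma)$. Choose $0<\eta<\min\{\frac14,H-1,\frac1{2H}\}$ so small that
\begin{equation}\label{eq:slack}
 R\Big(\frac1{x\vee1}-2\eta\Big)\le\gamma x,\qquad x\in[\tfrac12,H].
\end{equation}
This is possible because the left side equals $R(1-2\eta)$ for $x\le1$, where $R(1-)=0$, and is at most $\kappa x/(1-2\eta H)$ for $1\le x\le H$. Set $\lambda=1+\eta$. By Lemma~\ref{le:fan}, $F_{s,\delta}(H)\to1$ as $(s,\delta)\to(0,0)$. As $g(1-)=\bar x>\gamma H$, we can find $s_0\in(0,1/4]$ and $\delta_0>0$ such that
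\begin{equation}\label{eq:s0}
 P\Big(\max_{t\le s_0}|M_t-1|\ge\eta\Big)<\eta,\qquad g(F_{s,\delta}(H))\ge\gamma H\quad\text{for }s\le s_0,\ \delta\le\delta_0.
\end{equation}

\emph{Step 2: Violations do not pay.}
Let $0<s\le s_0$ and $\delta\le\delta_0$. We continue with the profile and notation of the preceding proof. Suppose that player~$i$ posts a violation, so that $\theta<s$ and $x=M^i_\theta\in(\frac12,H)$. Call an opponent~$j$ \emph{calm} if $|M^j-1|<\eta$ on $[0,s_0]$. A calm path does not meet $A_s$ before time $s$, so this opponent is still active after the violation. If also $S_j\ge\lambda(x\vee1)$, he finishes strictly above $x$. Indeed, either he is already above $x$ and stops, or he passes $\lambda x$ on the way to his maximum, which is attained after~$s_0$.

Apply the Glivenko--Cantelli theorem to the $S_j$, and use~\eqref{eq:max} and~\eqref{eq:s0}. On an event that does not depend on her strategy and has probability tending to one, the fraction of calm opponents with $S_j\ge\lambda(x\vee1)$ is at least
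\[
 \frac1{\lambda(x\vee1)}-\eta\ge\frac1{x\vee1}-2\eta,
\]
simultaneously for all $x$. On this event, \eqref{eq:bounds} and~\eqref{eq:slack} give
\begin{equation}\label{eq:violation}
 \text{her reward}\le\gamma M^i_\theta\qquad\text{if }(\theta,M^i_\theta)\notin A_s.
\end{equation}
Let $\theta'=\theta$ if there is no violation, and otherwise let $\theta'$ be the first time after $\theta$ at which $M^i$ hits $0$ or $H$. Then $\theta'$ is permitted. In the case of a violation, \eqref{eq:max} and~\eqref{eq:s0} yield
\[
 E[\xi(M^i_{\theta'})\,|\,\cG_\theta]\ge\xi(H)M^i_\theta/H\ge\gamma M^i_\theta.
\]
Combining this with~\eqref{eq:permitted}, \eqref{eq:violation} and~\eqref{eq:fan}, her payoff is at most
\[
 E[\xi(M^i_{\theta'})]+o(1)\le1+\delta\bar x+o(1),
\]
uniformly over her strategies. The profile is a $2\delta\bar x$-equilibrium for large $n$. By the diagonal argument, any cluster point $F_s\in\cC_s$ of $F_{s,\delta}$ as $\delta\to0$ is an equilibrium limit.

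\emph{Step 3: The limits differ from $F^*$.}
Let $T$ be the first time at which $(t,M_t)\in A_s$. The process $M$ is bounded by $H$ until $T$, so $E[M_T]=1$. As $s>0$, we also have $P(M_T=H)>0$. Any permitted $\theta$ satisfies $\theta\ge T$, and $M\wedge\bar x$ is a supermartingale. Therefore
\[
 E[M_\theta\wedge\bar x]\le E[M_T\wedge\bar x]<1=\int(x\wedge\bar x)\,F^*(dx),
\]
so that $F^*\notin\cC_s$. Thus $F_s\ne F^*$ for $0<s\le s_0$. On the other hand, $F_s\to F^*$ as $s\to0$ by Lemma~\ref{le:fan}. It follows that infinitely many of the $F_s$ are distinct.
\end{proof}

\section{Folk Theorem and Ruin}\label{se:convex}

The limits found above are close to $F^*$, because the threat is used only during a short initial period. For convex rewards it remains effective throughout the game. In this section $\mu=0$, so that $M$ is a Brownian motion with constant volatility, absorbed at zero. Both theorems hold for every information structure, and the equilibria are symmetric profiles of simple strategies. Note that $F^*$ has no atom at $\bar x$ when $R$ is convex.

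\begin{theorem}\label{th:folk}
Let $\mu=0$ and let $R$ be a convex reward function. Let $\psi:[0,\bar x)\to\R_+$ be increasing and convex, with $\psi(0)=0$ and $\int\psi\,dF^*\le1$. Then the image of $F^*$ under $\psi$ is an equilibrium limit.
\end{theorem}

The identity map gives $F^*$, and $\psi=0$ gives the point mass at zero. For $R(r)=2(1-r)$, the distribution $F^*$ is uniform on $[0,2]$, and the theorem covers every $F\in\cF$ whose cdf is concave on $\R_+$. The next result shows that for the ruin outcome, the error can be made arbitrarily small without increasing $n$.

\begin{theorem}\label{th:ruin}
Let $\mu=0$ and $n\ge2$. Let $R_1\ge\dots\ge R_n\ge0$ be any prize vector that is convex, meaning that $R_k-R_{k+1}$ is decreasing in $k$. For every $\eps>0$, there is an $\eps$-equilibrium in which all $n$ scores are at most $\eps$, almost surely.
\end{theorem}

A \emph{barrier} is a closed set $B\subset\R_+^2$ containing $\R_+\times\{0\}$, such that $(t,x)\in B$ implies $(t',x)\in B$ for all $t'\geq t$. Let $\tau_B$ be the first time at which $(t,M_t)\in B$. We use the trigger profile $(B,\tau_B,3/2)$ of Section~\ref{se:other}. The key estimate says that an opponent who trails a player is more likely to pass her if she stops outside the barrier than if she continues to it.

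\begin{lemma}\label{le:pair}
Start two independent copies of $M$ at a common time, from levels $x>0$ and $z\in[0,x]$, and stop each when it enters the barrier $B$. Their respective scores $Z$ and $Z'$ satisfy
\[
 P(Z'>Z)\le\frac2\pi\arctan\frac zx\le\frac{2z}{3x}.
\]
\end{lemma}

\begin{proof}
Let $m$ be the first time the paths meet, and let $u$ be the first time one of them is in~$B$. Suppose that $u\le m$, and let $y$ be the level of a path that stops at $u$. The paths are still weakly in their initial order at that time, and the half-line $[u,\infty)\times\{y\}\subset B$ prevents the other path from crossing $y$. Hence $Z'\le Z$.

On $\{m<u\}$, the strong Markov property shows that $Z$ and $Z'$ are conditionally exchangeable. Therefore $P(Z'>Z)\le\frac12P(m<u)$. On $\{m<u\}$, the paths meet before either is absorbed. That is, a planar Brownian motion started at $(x,z)$ leaves the wedge between the horizontal axis and the diagonal through the diagonal. As the polar angle is bounded and harmonic in the wedge, this has probability $\frac4\pi\arctan(z/x)$. The second inequality follows from $\arctan r\le r$ and $\pi>3$.
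\end{proof}

Convexity of the prizes turns this pairwise comparison into a comparison of rewards. Recall that $Z_j$ is the score at which player~$j$ first enters the barrier.

\begin{lemma}\label{le:barrier}
Let the prize vector be convex, and let all players other than $i$ follow the trigger profile $(B,\tau_B,3/2)$. For any strategy of player~$i$, there is a stopping time $\theta'\le\zeta_i$ with $(\theta',M^i_{\theta'})\in B$ such that her payoff is at most
\[
 E\big[R_{1+N(M^i_{\theta'})}\big],\qquad\text{where }N(y)=\#\{j\ne i:\ Z_j>y\}.
\]
\end{lemma}

\begin{proof}
Let $\theta$ be the time at which she posts, let $\theta'$ be the first time $t\ge\theta$ with $(t,M^i_t)\in B$, and put $Z=M^i_{\theta'}$. If her entry is not a violation, then $\theta'=\theta$ and her reward is at most $R_{1+N(Z)}$ by~\eqref{eq:bounds}. For the rest of the proof, we work on the event of a violation and condition on $\cG_\theta$. Write $x=M^i_\theta>0$.

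For $p\in[0,1]^{n-1}$, let $\Phi(p)=E[R_{1+\sum_j\chi_j}]$, where the $\chi_j$ are independent Bernoulli variables with means $p_j$. The function $\Phi$ is affine and decreasing in each coordinate. For $j\ne k$, the derivative $\partial_j\partial_k\Phi$ is an average of second differences of the prizes, hence nonnegative.

Let $q_j$ be the probability that the actual score of opponent~$j$ exceeds $x$. These events are conditionally independent, so her expected reward is at most $\Phi(q)$. Next, let $p_j(y)=P(Z_j>y)$ and $\bar p_j=P(Z_j>Z)$. As $Z$ and the $Z_j$ are conditionally independent,
\[
 E[R_{1+N(Z)}]=E[\Phi(p(Z))],\qquad \bar p_j=E[p_j(Z)].
\]
It suffices to prove that
\begin{equation}\label{eq:chain}
 \Phi(q)\le\Phi(\bar p)\le E[\Phi(p(Z))].
\end{equation}

For the first inequality, we check that $\bar p_j\le q_j$. If $j$ has posted above $x$, or is active above $x$, then $q_j=1$. If he has posted $Z_j\le x$, the barrier contains $[\theta,\infty)\times\{Z_j\}$, so $Z\ge Z_j$ and $\bar p_j=0$. If he is active at a level $z\le x$, then $q_j=2z/(3x)$ by~\eqref{eq:max}, and Lemma~\ref{le:pair} applies.

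For the second inequality, replace the coordinates $p_j(Z)$ by their means one at a time. Each replacement lowers $\Phi$ by $(p_j(Z)-\bar p_j)\,\partial_j\Phi$. The first factor is a centered, decreasing function of $Z$. The second does not depend on the $j$-th coordinate and is increasing in the others, each of which is constant or decreasing in $Z$. It is thus decreasing in $Z$ as well. By Chebyshev's association inequality, the product has nonnegative expectation. This proves~\eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ruin}]
For $0<\delta<\eps\wedge1$, let $f(t)=\delta t/(1+t)$, and use the trigger profile for the barrier $B=\{(t,x)\in\R_+^2:\ x\le f(t)\}$. The scores are $Z_j=f(\tau_j)\le\eps$, and each player expects the average prize $\bar R_n$. In Lemma~\ref{le:barrier}, we have $M^i_{\theta'}\le f(\theta')\le f(\zeta_i)$. Since $f$ is strictly increasing, the payoff from any deviation is at most
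\[
 E\big[R_{1+\#\{j\ne i:\ \tau_j>\zeta_i\}}\big].
\]
As $\delta\downarrow0$, we have $\tau_j\uparrow\zeta_j$. The count in the index then converges a.s.\ to $\#\{j\ne i:\zeta_j>\zeta_i\}$, which is uniform on $\{0,\dots,n-1\}$. The bound converges to $\bar R_n$, and any sufficiently small $\delta$ gives an $\eps$-equilibrium.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:folk}]
Suppose first that $\psi$ extends to a continuous, strictly increasing function on $[0,\bar x]$ and that $\int\psi\,dF^*=1$. Let $F$ be the image of $F^*$. As $R$ is convex, $g$ is continuous, and it is strictly increasing wherever it is positive. Hence $g(F^*(v))=v$ on $[0,\bar x]$, and
\[
 \xi(x):=g(F(x))=\psi^{-1}\big(x\wedge\psi(\bar x)\big).
\]
This function is bounded, increasing and concave, and $\int\xi\,dF=\int v\,F^*(dv)=1$.

Root's theorem~\cite{Root} states that a law with finite variance, whose mean is the starting point of a Brownian motion, is embedded by an integrable stopping time of the following form: the first entry of the space-time path into a closed subset of $\R_+\times\R$ that is invariant under forward shifts in time. We apply it to $F$. The stopped process is a uniformly integrable martingale with nonnegative terminal value, so it stops no later than its first visit to zero. We may thus restrict the set to $\R_+^2$ and add the line $\R_+\times\{0\}$. This gives a barrier $B$ such that $M_{\tau_B}$ has law $F$.

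The trigger profiles $(B,\tau_B,3/2)$ converge to $F$, and the prize vectors $R_k=R(k/n)$ are convex. Combine Lemma~\ref{le:barrier} with~\eqref{eq:bounds}, the Glivenko--Cantelli theorem and the uniform continuity of $g$. Uniformly over all deviations, the payoff of player~$i$ is at most $E[\xi(M^i_{\theta'})]+o(1)$. Now $\theta'\ge\tau_i$ and $\xi(M^i)$ is a bounded supermartingale, so
\[
 E[\xi(M^i_{\theta'})]\le E[\xi(M^i_{\tau_i})]=\int\xi\,dF=1.
\]
As $\bar R_n\to1$, it follows that $F$ is an equilibrium limit.

For general $\psi$ and $k\ge3$, let $v_k=(1-1/k)\bar x$. Let $\tilde\psi_k$ agree with $\psi$ on $[0,v_k]$ and follow a supporting line of $\psi$ at $v_k$ afterwards. Set
\[
 \psi_k(v)=(1-2/k)\,\tilde\psi_k(v)+v/k+c_k(v-v_k)^+.
\]
The first two terms together have $F^*$-integral at most $1-1/k$, and $F^*$ charges $(v_k,\bar x)$. We can therefore choose $c_k>0$ with $\int\psi_k\,dF^*=1$. Each $\psi_k$ is covered by the first part of the proof, and $\psi_k\to\psi$ pointwise on $[0,\bar x)$. The image laws converge weakly, and the diagonal argument of Section~\ref{se:other} completes the proof.
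\end{proof}

\begin{remark}
The error in Theorem~\ref{th:ruin} comes from the tie-breaking rule. If ties are broken in favor of the player who stops later, the trigger profile for $B=\R_+\times\{0\}$ is an \emph{exact} Nash equilibrium in which every player is ruined. To see this, repeat the proof of Lemma~\ref{le:barrier} with $\zeta_i$ and $\zeta_j$ in place of $Z$ and $Z_j$. An absorbed opponent has $\bar p_j=0$. An active opponent at $z\le x$ can outlast player~$i$ only by meeting her first, so the proof of Lemma~\ref{le:pair} again gives $\bar p_j\le2z/(3x)$. Any deviation thus earns at most $E[R_{1+\#\{j:\,\zeta_j>\zeta_i\}}]=\bar R_n$.
\end{remark}

\section{Optimal Reward Design}

We return to the principal of \cite[Section~4]{NZ}, who maximizes the score at a target rank $\alpha\in(0,1)$. By \cite[Theorem~4.1]{NZ}, her mean field value is $1/\alpha$ in natural scale, attained by the cut-off at $\alpha$. With a leaderboard, she may know neither what else the players observe nor which equilibrium they select. Theorem~\ref{th:main} shows that this uncertainty costs her arbitrarily little in a large game. Let $Y^{n,\alpha}$ be the $\lceil\alpha n\rceil$-th highest score.

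\begin{corollary}\label{co:design}
Let $\mu\le0$ and $\alpha\in(0,1)$, and fix any information structure.
\begin{enumerate}
\item[(a)] For any sequence of strategy profiles and any $\eps>0$, we have $P(Y^{n,\alpha}>1/\alpha+\eps)\to0$.
\item[(b)] Under the cut-off at $\alpha'\in(\alpha,1)$, we have $Y^{n,\alpha}\to1/\alpha'$ in probability along every sequence of approximate equilibria.
\item[(c)] If $\mu=0$ and $R$ is convex, then $Y^{n,\alpha}\to0$ in probability along some sequence of approximate equilibria.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from $Y_i\le S_i$, equation~\eqref{eq:max} and the law of large numbers. In~(b), Theorem~\ref{th:main} gives $F_n\to(1-\alpha')\delta_0+\alpha'\delta_{1/\alpha'}$, and the quantile function of this limit equals $1/\alpha'$ in a neighborhood of $1-\alpha$. Part (c) is Theorem~\ref{th:ruin} with $\eps=1/n$.
\end{proof}

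Letting $\alpha'\downarrow\alpha$, the guarantee in (b) approaches the upper bound in (a). The strict inequality $\alpha'>\alpha$ is needed in the proof, since convergence of $F_n$ does not determine the score at the rank where the limiting quantile function jumps. That rank is the location of the singularity observed numerically in \cite[Section~5.3]{NZ}.

\end{document}
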